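# THE KL PRICE OF OUTRUNNING A REFERENCE: SCALING LAWS FOR BAYESIAN SELF-PLAY CURRICULA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Self-play generators are commonly tied to a reference by a KL penalty. We study how much faster than reference sampling they can teach over a complete rollout. For every well-specified Bayesian model whose observations carry at most $C$ nats each, we lower-bound the cumulative KL of any adaptive curriculum in terms of its loss and the reference's learning curve. If $N$ reference samples carry $(d+o(1))\log N$ nats, then $n$ rounds at average KL $\kappa$ leave expected loss at least $\exp(-(1+o(1))\sqrt{2C\kappa n/d})$. The same root-exponential law, including its constant, is exact for high-probability estimation from noisy threshold tasks over $d$-dimensional function classes with a small-ball property. There it is attained by the myopic Gibbs information curriculum with a cooling temperature. Under a frontier condition and a uniform information bound, the Gibbs curriculum also turns a reference law $N^{-a}$, $0<a<1$, into the optimal $n^{-a/(1-a)+o(1)}$ with vanishing KL per round. Finally, in the threshold model, a uniform probability floor on the threshold's binary digits forces a power law, whose optimal exponent we determine.

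## 1 INTRODUCTION

A self-play generator is meant to supply better tasks than the distribution it started from, yet it is penalized for leaving that distribution. Anonymous (2026) formalizes this tension with an information-gain (IG) reward and a KL penalty to a full-support reference. That work certifies support and information advantage at one frozen belief. It leaves open how complete rollouts compare with reference sampling and with nonmyopic curricula.

We ask which learning curves a curriculum can buy with a given amount of KL. Theorem 4.1 gives a lower bound for every well-specified Bayesian model with at most $C$ nats per observation. Roughly, information that the reference would deliver only at its $j$-th sample costs an $n$-round curriculum at least $\log(j/n)/C$ nats of KL per nat learned. The price therefore rises as the solver improves. When reference information grows logarithmically, a constant KL budget per round rules out exponential convergence.

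**An exact law.** We obtain a matching upper bound for noisy threshold tasks over finite-dimensional, possibly nonlinear, classes satisfying Assumption 4.7. Let the inverse temperature $\beta_n$ grow regularly, faster than $\log n$ and slower than $n$. The myopic Gibbs curriculum then has error $e^{-(1+o(1))C\beta_n}$ in probability and spends $(1+o(1))dC\beta_n^2/2$ nats of KL. No adaptive curriculum reaches that accuracy with asymptotically less (Theorems 4.8 and 4.9).

**Power laws and coverage.** A fixed temperature is worth at most a constant multiple of reference data, up to an exponentially small loss term. Under a frontier condition and a uniform information bound, a logarithmic inverse temperature raises a power-law exponent as far as any curriculum can (Corollary 4.6). In the threshold model, the root-exponential curriculum retains almost all of every task's reference probability in almost all rounds. A floor on every digit of the threshold instead limits learning to a power law (Theorem 4.11).

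## 2 RELATED WORK

**Information and curricula.** The score is BALD (Houlsby et al., 2011), and its Gibbs version appears as an acquisition rule in Kirsch et al. (2023). Chen et al. (2015) give approximation guarantees for unregularized greedy information maximization. The closest argument to ours is that of Freund et al. (1997), who derive exponential convergence by comparing information per query with the information in a passive sample. Theorem 4.5 follows that template. Relating cumulative information to metric entropy is classical (Haussler & Opper, 1997). These results do not determine the KL cost of a learning curve.

**Noisy search.** Bisection attains channel capacity for one threshold with unrestricted queries (Horstein, 1963; Burnashev & Zigangirov, 1974). Castro & Nowak (2008) give minimax rates for nonparametric boundaries. Our exact law concerns a generator that pays for concentrating its queries. Its proof uses information-density methods (Verdú & Han, 1994).

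**Scaling and anchoring.** Hutter (2021) derives power laws from independent skills, and Sorscher et al. (2022) argue that increasingly aggressive pruning can beat power laws. Other work prices selection in unlabeled samples (Sabato & Hess, 2016), base-model samples (Foster et al., 2025), or demonstrations (Rajaraman et al., 2026). Truncating density ratios and coupling to reference samples are standard in smoothed online learning (Haghtalab et al., 2021; Block & Polyanskiy, 2023). We integrate over all truncation levels, which yields the sharp constant. Digit floors define sources in the sense of Santha & Vazirani (1986), and our construction for them uses stagewise localization as in Balcan et al. (2007).

## 3 FORMAL MODEL

### 3.1 Tasks, observations, and rollouts

**Definition 3.1 (Model).** A hidden hypothesis $M$ has prior $w_1$, and tasks have a fixed reference law $\rho$. Both spaces are standard Borel. Executing task $u$ returns $Y\sim p_M(\cdot\mid u)$ on a finite alphabet, with fresh noise. For a belief $w$, set $\bar p_w=\int p_m\,w(dm)$ and
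$$I_w(u)=\int \mathrm{KL}\big(p_m(\cdot\mid u)\,\|\,\bar p_w(\cdot\mid u)\big)\,w(dm).$$
Fix $C>0$ with $I_w(u)\le C$ for all $w,u$. Logarithms are natural.

**Definition 3.2 (Curriculum).** The field $\mathcal F_0$ contains private randomness independent of $M$. In round $t$, a curriculum selects an $\mathcal F_{t-1}$-measurable law $\mu_t$, draws $U_t\sim\mu_t$, and observes $Y_t$. The posterior before the round is $w_t$. The cumulative KL and information are
$$B_n=\mathbb E\sum_{t\le n}\mathrm{KL}(\mu_t\|\rho),\qquad J_n=I(M;\mathcal F_n).$$
A curriculum may plan ahead and may depend on $n$.

### 3.2 Learning curves and KL control

**Definition 3.3 (Loss).** The excess log loss of belief $w$ on a reference task is $\ell(w)=\int I_w\,d\rho$. A curriculum has learning curve $L_n=\mathbb E\,\ell(w_{n+1})$. For reference sampling, $\mu_t=\rho$, we write $\ell_n$ for this curve. Then $\mathcal I(N)=\sum_{j=0}^{N-1}\ell_j$ is the information in $N$ reference samples.

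**Definition 3.4 (Gibbs curriculum).** At inverse temperature $\beta_t>0$,
$$\mu_t(du)=\Lambda_t^{-1}e^{\beta_tI_{w_t}(u)}\rho(du),\qquad \Lambda_t=\int e^{\beta_tI_{w_t}}d\rho.$$
This law maximizes $\int I_{w_t}d\mu-\beta_t^{-1}\mathrm{KL}(\mu\|\rho)$. It is the ideal pure-information generator of Anonymous (2026), in that paper's terminal-law normalization with constant length discount.

**Definition 3.5 (Threshold tasks).** The hypothesis lies in a compact class $\mathcal M$ of continuous functions from a compact metric space to $[0,1]$, with supremum norm $\|\cdot\|$. A task $u=(x,b)$ consists of an input and a threshold, and $\rho=\rho_X\otimes\mathrm{Unif}[0,1]$. The verifier bit $V=\mathbf 1\{M(x)\ge b\}$ is observed through a channel $Y\sim P_V$ with $P_0\ne P_1$. Here $C$ is the capacity of that channel. Let $\mathcal N(r)$ be the least number of cells in a measurable partition of $\mathcal M$ with diameters at most $r$.

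## 4 CORE THEOREMS AND PROOF SKETCHES

We first bound every curriculum and then analyze the Gibbs curriculum. Asymptotics are for a fixed model. Section A contains the full proofs.

### 4.1 The KL price of a learning curve

**Theorem 4.1 (KL price).** *For every model, curriculum, and $n,N\ge1$,*
$$C\,B_n\ \ge\ \sum_{j<N}(\ell_j-L_n)_+\log^+\frac{j}{en}\ -\ \mathcal I(N).\tag{1}$$
*Regardless of KL cost,*
$$Cn\ \ge\ \sum_{j<N}(\ell_j-L_n)_+.\tag{2}$$

*Proof idea.* Reveal $ne^s$ independent reference samples. Tasks with density ratio at most $e^s$ then add little information, so the remainder must come from tasks with a larger ratio. Integrating their expected number over $s$ lower-bounds the KL. Full proof: Section A.2.

**Corollary 4.2 (Speed limits).**

*(i) If $\mathcal I(N)\sim d\log N$ with $d>0$, every curriculum satisfies*
$$\log(1/L_n)\le(1+o(1))\big(\log n+\sqrt{2CB_n/d}\big).$$

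*(ii) If $\ell_N\asymp N^{-a}$ with $0<a<1$ and $B_n\le\kappa n$, then $L_n=\Omega\big((n/\log n)^{-a/(1-a)}\big)$.*

### 4.2 Temperature as a data multiplier

**Assumption 4.3 (Frontier).** A set of beliefs $\mathcal W$ contains $w_1$ and is closed under Bayes updates. For some $A$, all $w\in\mathcal W$, and all $0<\gamma\le1$,
$$\rho\{I_w\ge C-\gamma\}\ge\gamma\,\ell(w)/A.$$
Write $\bar{\mathcal I}(N)$ for the supremum of $\mathcal I(N)$ over priors in $\mathcal W$.

The condition says that remaining loss is accompanied by a proportional mass of nearly maximally informative tasks.

**Lemma 4.4 (Frontier examples).** *Assumption 4.3 holds with $C=\log2$ and $A=3$ in both of the following models:*

*(a) independent skills, where $M$ is a sequence of fair bits and task $i$ reveals $M_i$;*

*(b) noiseless threshold tasks whose prior has log-concave finite-dimensional marginals.*

**Theorem 4.5 (Data multiplier).** *Fix $\beta>0$, and put $N=\lceil ne^{C\beta}\rceil$ and $k=\lceil\log_2N\rceil$.*

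*(i) In every model, a curriculum with $d\mu_t/d\rho\le e^{C\beta}$ has $L_n\ge\ell_{2N}-Ce^{-n/4}$. This includes the Gibbs curriculum with $\beta_t=\beta$.*

*(ii) Under Assumption 4.3, suppose $\beta\ge\max\{1,2/C\}$ and $16k\beta\max\{1,\bar{\mathcal I}(N)\}\le n$. Then that Gibbs curriculum satisfies*
$$L_n\le\frac{160Ak\beta^2\,\bar{\mathcal I}(N)+C}{N},\qquad B_n\le2\beta\,\bar{\mathcal I}(N).$$

*Proof idea.* Part (i) is rejection sampling. For (ii), a persistently large loss would make the rollout collect more information than its density ratio permits. Full proof: Section A.4.

**Corollary 4.6 (Optimal power-law exponent).** *Under Assumption 4.3, let $0<a<1$, $\ell_N\ge N^{-a-o(1)}$, and $\bar{\mathcal I}(N)\le N^{1-a+o(1)}$. For $0<\lambda<a/(1-a)$, an $n$-round Gibbs rollout at $\beta=(\lambda/C)\log n$ has*
$$L_n=n^{-a(1+\lambda)+o(1)},\qquad B_n=o(n).$$
*Letting $\lambda$ increase slowly to $a/(1-a)$ gives $L_n=n^{-a/(1-a)+o(1)}$, still with $B_n=o(n)$. No curriculum has a better exponent, even with unlimited KL.*

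Independent skills with $\rho(i)\propto i^{-1/(1-a)}$ satisfy all these hypotheses. For threshold tasks, $\log\mathcal N(r)=O(r^{-q})$ gives the required bound on $\bar{\mathcal I}$ with $a=1/(1+q)$, by (7) below.

### 4.3 An exact law under noisy verification

Noise destroys log-concavity of the posterior, so Lemma 4.4 no longer applies. The next results make no assumption on posteriors.

**Assumption 4.7 (Dimension and small balls).** The model consists of threshold tasks, and for some $d,A,\zeta>0$:

(a) as $r\to0$, $\mathcal N(r)\le r^{-d-o(1)}$, and the largest prior mass of a ball of radius $r$ is at most $r^{d-o(1)}$;

(b) $\rho_X\{|m(x)-m'(x)|\le\delta\|m-m'\|\}\le A\delta^\zeta$ for all $m\ne m'$ in $\mathcal M$ and all $\delta>0$.

Section 5 gives a linear example. Condition (b) also holds for any class of bounded-degree polynomials under the uniform law on a cube (Carbery & Wright, 2001). Condition (a) holds for bi-Lipschitz images of a $d$-dimensional cube with bounded prior density.

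A curriculum *attains* accuracy $\varepsilon_n\to0$ if some estimator based on $\mathcal F_n$ satisfies $\mathbb P(\|\widehat M_n-M\|\le\varepsilon_n)\to1$.

**Theorem 4.8 (Accuracy limit).** *Under Assumption 4.7, any curriculum attaining $\varepsilon_n$ has*
$$\log(1/\varepsilon_n)\le(1+o(1))\big(\log n+\sqrt{2CB_n/d}\big).$$

**Theorem 4.9 (Cooling law).** *Under Assumption 4.7, let $\beta_n$ be nondecreasing, let $\beta_n/n$ be nonincreasing with limit zero, and let $\beta_n/\log n\to\infty$. Run the Gibbs curriculum and draw $\widehat M_n$ from $w_{n+1}$. Then*
$$\frac{-\log\|\widehat M_n-M\|}{C\beta_n}\to1\ \text{ in probability},\qquad J_n\sim dC\beta_n,\qquad B_n\sim\tfrac12dC\beta_n^2.\tag{3}$$
*Moreover, $\mathbb E\sum_{t\le n}\log\Lambda_t=o(\beta_n^2)$.*

Every such schedule therefore meets Theorem 4.8 with asymptotic equality.

*Proof idea.* A posterior with no small heavy ball offers many tasks near capacity, so such a ball must form. Concentration of the information density then shows that the whole posterior has gained $dC\beta_n$ nats to first order. This leaves a short list of small cells. One task rarely cuts two distant cells, so further progress forces the list to collapse to one neighborhood. Full proof: Section A.6.

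**Corollary 4.10 (Root-exponential law).** *Under Assumption 4.7, fix $\kappa>0$. The best accuracy attainable with $B_n\le(1+o(1))\kappa n$ is*
$$\exp\Big(-(1+o(1))\sqrt{2C\kappa n/d}\Big).$$
*The Gibbs curriculum with $\beta_t=\sqrt{2\kappa t/(dC)}$ attains it. For each $\delta>0$, this curriculum satisfies $\mu_t\ge(1-\delta)\rho$ in all but $o(n)$ rounds in expectation.*

The last assertion follows from $\mu_t\ge\rho/\Lambda_t$, $\log\Lambda_t\ge0$, and Markov's inequality.

### 4.4 The price of token floors

Suppose the generator emits $x$ and then the binary digits of $b$. It has *token cap* $p\in[1/2,1)$ if every next-digit probability lies in $[1-p,p]$. The support-preserving decoder of Anonymous (2026), with table bound $G$ and temperature at least $\alpha$, has cap $p=(1+e^{-2G/\alpha})^{-1}$ on fair digits.

**Theorem 4.11 (Token-floor exponent).** *Under Assumption 4.7, put $\theta=\log_2(1/p)$. The best accuracy attainable with token cap $p$ is $n^{-1/\theta+o(1)}$. The lower bound allows any law for $x$ and unlimited KL. The upper bound draws $x$ from $\rho_X$.*

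*Proof idea.* A window of width $r$ can be hit with probability of order $r^\theta$, and no more. Full proof: Section A.7.

## 5 A WORKED MODEL

Let $M(x)=(1+\langle v,x\rangle)/2$, with $v$ uniform in the unit ball of $\mathbb R^d$ and $x$ uniform on the sphere. Assumption 4.7 holds with $\zeta=1$. Flipping the verifier bit with probability $0.02$ gives $C\approx0.595$. Table 1 lists consequences of the proofs; it reports no experiments.

Table 1: **Leading order of $\log(1/\text{accuracy})$ after $n$ rounds.**

| Generator | Order | Status |
|---|---|---|
| Reference sampling | $\log n$ | Exact (Theorem 4.11 with $p=1/2$) |
| Gibbs, fixed temperature | At most $\log n$ | By (7) and (8) |
| Token cap $p$ | $\log n/\log_2(1/p)$ | Exact optimum |
| Average KL $\kappa$ | $\sqrt{2C\kappa n/d}$ | Exact optimum, attained by Gibbs |
| Unconstrained | At most $Cn/d$ | By (8) and $J_n\le Cn$ |

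## 6 LIMITATIONS

The upper bounds for the Gibbs curriculum assume exact posteriors and exact sampling. They count verifier calls, not computation, and do not cover a lagging soft-Q table. The sharp constant for that curriculum concerns error in probability; we do not prove it for expected loss. Lemma 4.4 does not cover noisy nonparametric models. Thresholds have unlimited precision, and Theorem 4.11 depends on their binary encoding. The reference is never reset.

## 7 CONCLUSION

A reference's own learning curve lower-bounds the KL needed to outrun it. For the finite-dimensional threshold models studied here, myopic information-seeking with slow cooling pays that price and no more, to first order. Extending the exact law to noisy nonparametric classes remains open.

## REFERENCES

Anonymous. Endogenous curricula for verifiable self-play: Projected soft-Q coverage–information certificates. Submitted to *ICLR 2027*, 2026.

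M.-F. Balcan, A. Broder, and T. Zhang. Margin based active learning. *COLT*, 2007.

A. Block and Y. Polyanskiy. The sample complexity of approximate rejection sampling with applications to smoothed online learning. *COLT*, 2023.

S. Bobkov. Extremal properties of half-spaces for log-concave distributions. *Annals of Probability*, 1996.

M. Burnashev and K. Zigangirov. An interval estimation problem for controlled observations. *Problems of Information Transmission*, 1974.

A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 2001.

R. Castro and R. Nowak. Minimax bounds for active learning. *IEEE Transactions on Information Theory*, 2008.

Y. Chen, S. H. Hassani, A. Karbasi, and A. Krause. Sequential information maximization: When is greedy near-optimal? *COLT*, 2015.

D. Foster, Z. Mhammedi, and D. Rohatgi. Is a good foundation necessary for efficient reinforcement learning? arXiv:2503.07453, 2025.

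Y. Freund, H. S. Seung, E. Shamir, and N. Tishby. Selective sampling using the query by committee algorithm. *Machine Learning*, 1997.

N. Haghtalab, T. Roughgarden, and A. Shetty. Smoothed analysis with adaptive adversaries. *FOCS*, 2021.

D. Haussler and M. Opper. Mutual information, metric entropy and cumulative relative entropy risk. *Annals of Statistics*, 1997.

M. Horstein. Sequential transmission using noiseless feedback. *IEEE Transactions on Information Theory*, 1963.

N. Houlsby, F. Huszár, Z. Ghahramani, and M. Lengyel. Bayesian active learning for classification and preference learning. arXiv:1112.5745, 2011.

M. Hutter. Learning curve theory. arXiv:2102.04074, 2021.

A. Kirsch et al. Stochastic batch acquisition: A simple baseline for deep active learning. *TMLR*, 2023.

A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 1973.

N. Rajaraman et al. Learning to reason with curriculum I: Provable benefits of autocurriculum. arXiv:2603.18325, 2026.

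S. Sabato and T. Hess. Interactive algorithms: From pool to stream. *COLT*, 2016.

M. Santha and U. Vazirani. Generating quasi-random sequences from semi-random sources. *Journal of Computer and System Sciences*, 1986.

B. Sorscher et al. Beyond neural scaling laws: Beating power law scaling via data pruning. *NeurIPS*, 2022.

S. Verdú and T. S. Han. A general formula for channel capacity. *IEEE Transactions on Information Theory*, 1994.

## A COMPLETE PROOFS

### A.1 Two accounting lemmas

Write $g_t=\int I_{w_t}d\mu_t$. The chain rule gives $J_n=\mathbb E\sum_{t\le n}g_t$. Mutual information is concave in its input law, so conditioning on more data can only lower the expectation of $\ell$. In particular, $\ell(w_t)$ is a supermartingale, $\ell_N$ is nonincreasing, and $N\ell_N\le\mathcal I(N)$.

Let $f_t=d\mu_t/d\rho$ when it exists. For the Gibbs curriculum, $\Lambda_t\ge1$ and
$$f_t\le e^{\beta_tI_{w_t}}\le e^{C\beta_t},\qquad \beta_tg_t=\mathrm{KL}(\mu_t\|\rho)+\log\Lambda_t.\tag{4}$$

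**Lemma A.1 (Side information).** *Let $Z$ be conditionally independent of the rollout given $M$, and let $w_t^Z$ be the law of $M$ given $(\mathcal F_{t-1},Z)$. Then*
$$I(M;\mathcal F_n\mid Z)=\mathbb E\sum_{t\le n}\int I_{w_t^Z}\,d\mu_t.\tag{5}$$
*If $B_n<\infty$ and $T(s)=\mathbb E\sum_{t\le n}\mu_t\{f_t>e^s\}$, then for $s\ge0$,*
$$I(M;\mathcal F_n\mid Z)\le ne^s\,\mathbb E\ell(w_1^Z)+C\,T(s),\qquad\int_1^\infty T(s)\,ds\le B_n.\tag{6}$$

*Proof.* Given $\mathcal F_{t-1}$, the task $U_t$ is independent of $(M,Z)$. The chain rule therefore gives (5). Tasks with $f_t\le e^s$ contribute at most $e^s\mathbb E\ell(w_t^Z)\le e^s\mathbb E\ell(w_1^Z)$ per round. Every other task contributes at most $C$. Finally,
$$\int_1^\infty\mu_t\{f_t>e^s\}\,ds=\int f_t(\log f_t-1)_+\,d\rho\le\int(f_t\log f_t-f_t+1)\,d\rho=\mathrm{KL}(\mu_t\|\rho).\qquad\square$$

Define
$$\iota_t=\log\frac{p_M(Y_t\mid U_t)}{\bar p_{w_t}(Y_t\mid U_t)},\qquad i_n=\log\frac{dw_{n+1}}{dw_1}.$$
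Bayes' rule gives $i_n(M)=\sum_{t\le n}\iota_t$.

**Lemma A.2 (Selected rounds).** *Let $\xi_t\in\{0,1\}$ be determined by $(\mathcal F_{t-1},U_t)$, and let $X=\sum_{t\le n}\xi_t\iota_t$. Then*
$$\mathbb EX_-\le1,\qquad\mathbb E|X|\le2+\mathbb E\sum_{t\le n}\xi_tI_{w_t}(U_t).$$

*Proof.* Given $(M,\mathcal F_{t-1},U_t)$, the mean of $e^{-\xi_t\iota_t}$ is at most one. Hence $\mathbb EX_-\le\mathbb Ee^{-X}\le1$. Also $\mathbb E[\iota_t\mid\mathcal F_{t-1},U_t]=I_{w_t}(U_t)$, and $|X|=X+2X_-$. □

### A.2 Proofs of Theorem 4.1 and Corollary 4.2

*Proof of Theorem 4.1.* Let $X_1,X_2,\dots$ be reference task–observation pairs, independent of the rollout given $M$, and let $D_j=(X_1,\dots,X_j)$. Expanding $I(M;\mathcal F_n,X_{j+1}\mid D_j)$ in both orders gives
$$I(M;\mathcal F_n\mid D_j)-I(M;\mathcal F_n\mid D_{j+1})=\ell_j-\mathbb E\ell(w_{n+1}^{D_j})\ge(\ell_j-L_n)_+.$$
The inequality holds because the last expectation is at most both $\ell_j$ and $L_n$. Summing over $j$,
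$$I(M;\mathcal F_n\mid D_k)\ge\sum_{k\le j<N}(\ell_j-L_n)_+.$$
Taking $k=0$ proves (2).

For (1), we may assume $B_n<\infty$ and $N-1>en$. Apply (6) with $Z=D_k$ and $k=\lceil ne^s\rceil$:
$$C\,T(s)\ge\sum_{ne^s\le j<N}(\ell_j-L_n)_+-ne^s\ell_{\lceil ne^s\rceil}.$$
Integrate over $1\le s\le\log((N-1)/n)$. The $j$-th summand is present on an interval of length $\log^+(j/(en))$. The last term integrates to at most $\int_0^{N-1}\ell_{\lceil v\rceil}dv\le\mathcal I(N)$. □

*Proof of Corollary 4.2.* In both parts $\mathcal I$ is unbounded, so (2) gives $L_n>0$.

(i) Take $N=\lceil1/L_n\rceil$. There is nothing to prove if $N\le en$. Otherwise,
$$\sum_{j<N}\ell_j\log^+\frac j{en}=\int_{1+\log n}^{\log N}\big[\mathcal I(N)-\mathcal I(\lceil e^v\rceil)\big]dv=\frac d2\log^2\frac Nn+o(\log^2N).$$
Subtracting $L_n$ from each $\ell_j$ costs at most $2\log N$, and $\mathcal I(N)=O(\log N)$. Thus (1) gives $\log(N/n)\le\sqrt{2CB_n/d}+o(\log N)$.

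(ii) We may assume $L_n\le(n/\log n)^{-a/(1-a)}$. Let $N$ be the largest integer with $\ell_N\ge2L_n$. Then $N\asymp L_n^{-1/a}$ and $\log(N/(2en))=\Omega(\log n)$. The terms with $N/2\le j<N$ in (1) contribute $\Omega(N^{1-a}\log n)$, while $\mathcal I(N)=O(N^{1-a})$. Hence $N^{1-a}=O(n/\log n)$. □

### A.3 Proof of Lemma 4.4

*Proof.* Let $\mathcal W$ consist of the posteriors after finitely many observations. In (a), $I_w\in\{0,\log2\}$, so $\rho\{I_w=C\}=\ell(w)/\log2$.

In (b), a posterior conditions finitely many coordinates of $M$ on a convex set. The law of $M(x)$ is therefore log-concave (Prékopa, 1973). If it is a point mass, $x$ contributes no loss.

Otherwise, let it have density $f$ and distribution function $F$. The function $j(q)=f(F^{-1}(q))$ is concave, since its derivative is $(\log f)'\circ F^{-1}$ (Bobkov, 1996). With $j_0=j(1/2)$, concavity and nonnegativity give
$$2j_0\min\{q,1-q\}\le j(q)\le2j_0.$$
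Writing $h$ for binary entropy, we have $I_w(x,b)=h(F(b))$. Therefore
$$\int_0^1I_w(x,b)\,db=\int_0^1\frac{h(q)}{j(q)}\,dq\le\frac1{j_0}\int_0^{1/2}\log\frac eq\,dq\le\frac3{2j_0}.$$
Since $\log2-h(q)\le4(q-1/2)^2$, every $b$ with $|F(b)-1/2|<\gamma/2$ has score at least $C-\gamma$. These thresholds occupy length at least $\gamma/(2j_0)$. Integrating over $x$ completes the proof. □

### A.4 Proofs of Theorem 4.5 and Corollary 4.6

*Proof of Theorem 4.5.* (i) Simulate the curriculum from a stream of reference samples, accepting task $u$ with probability $f_t(u)e^{-C\beta}$. The acceptance indicators are independent Bernoulli variables with mean $e^{-C\beta}$. They are independent of $M$ and of the accepted rollout, which have the correct joint law.

By Chernoff's bound, $2N$ samples supply $n$ acceptances except with probability $e^{-n/4}$. Discarding everything except the success indicator and, on success, the accepted rollout can only raise expected loss. Thus $\ell_{2N}\le L_n+Ce^{-n/4}$.

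(ii) Start from any belief in $\mathcal W$ and run at most $n$ rounds. By (6) with $Z=D_N$ and $s=C\beta$, the expected total gain is at most $\mathcal I(N)+N\ell_N\le2\bar{\mathcal I}(N)$, where the curves are computed from that belief. With (4), this proves the KL bound.

Apply Assumption 4.3 with $\gamma=1/\beta$. Since $e^{C\beta-1}-1\ge e^{C\beta}/5$,
$$g_t\ge\frac{\log\Lambda_t}\beta\ge\frac1\beta\log\Big(1+\frac{\ell(w_t)e^{C\beta}}{5A\beta}\Big).$$
Put $z=16k\beta\bar{\mathcal I}(N)/n\le1$ and $\varepsilon=5A\beta ze^{-C\beta}$. The case $z=0$ is trivial. Whenever $\ell(w_t)>\varepsilon$, we have $g_t\ge z/(2\beta)$.

Divide the rollout into $k$ blocks of at least $n/(2k)$ rounds. If the loss exceeds $\varepsilon$ throughout a block, the sum of $g_t$ over that block is at least $4\bar{\mathcal I}(N)$. Conditional on the past, this has probability at most $1/2$. The loss therefore reaches $\varepsilon$ except with probability $2^{-k}\le1/N$. The supermartingale property gives $L_n\le\varepsilon+C/N$, which implies the claim. □

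*Proof of Corollary 4.6.* Here $N=\lceil n^{1+\lambda}\rceil$ and $(1+\lambda)(1-a)<1$. Both parts of Theorem 4.5 apply for large $n$ and give the stated rates. A diagonal choice of $\lambda$ gives the endpoint.

For optimality, (2) gives $L_n\ge\ell_N-Cn/N$ for every $N$. With $N=\lceil n^{(1+\epsilon)/(1-a)}\rceil$, the right side is eventually at least $\ell_N/2$. Let $\epsilon\downarrow0$. □

### A.5 Cells and proof of Theorem 4.8

Let $Z_r$ be the cell containing $M$ in a partition attaining $\mathcal N(r)$. A task $(x,b)$ *cuts* a cell $z$ if
$$\inf_{m\in z}m(x)\le b\le\sup_{m\in z}m(x).$$
For each $x$, these thresholds form an interval of length at most $r$. A task that does not cut $z$ has score zero under every belief supported on $z$. Hence (5) gives
$$\begin{aligned}J_n&\le\log\mathcal N(r)+C\,\mathbb E\sum_{t\le n}\mu_t\{u\text{ cuts }Z_r\}\\&\le\log\mathcal N(r)+Cne^sr+C\,T(s).\end{aligned}\tag{7}$$
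The first line holds for every curriculum, and the second when $B_n<\infty$.

If accuracy $\varepsilon_n$ is attained, the success event has probability $1-o(1)$. If $M$ and the estimator were independent, its probability would be at most $\varepsilon_n^{d-o(1)}$. Data processing for this event gives Fano's bound
$$J_n\ge(d-o(1))\log(1/\varepsilon_n).\tag{8}$$

*Proof of Theorem 4.8.* Assume $B_n<\infty$ and take $r=e^{-s}/n$ in (7). There is a sequence $d_n\to d$ such that
$$C\,T(s)\ge\big[J_n-d_n(s+\log n)\big]_+\qquad\text{for all }s\ge1.$$
Integrating and using (6) gives $J_n\le d_n(1+\log n)+\sqrt{2d_nCB_n}$. Combine this with (8). □

### A.6 Proof of Theorem 4.9

*Proof.* Put $s_n=C\beta_n+\log n$. The schedule assumptions give $s_n\sim C\beta_n$, $s_n=o(n)$, and $s_{n+1}/s_n\to1$. They also give $\beta_t\ge(t/n)\beta_n$ for $t\le n$.

For a chosen $r$, split the score as $I_{w_t}=I_t'+I_t''$. Here $I_t'(u)$ is the information that $u$ gives about $Z_r$, and $I_t''(u)$ is its information about $M$ given $Z_r$, both under $w_t$. Let $c_t(u)$ be the posterior mass of the cells cut by $u$. For every $n'\ge0$,
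$$\mathbb E\sum_{t>n'}\int I_t'\,d\mu_t\le H(Z_r\mid\mathcal F_{n'}),\qquad I_t''\le Cc_t,\qquad\int c_t\,d\rho\le r.\tag{9}$$

**Step 1: upper bound on information.** With $r=e^{-s_n}$, equations (4), (5), and (9) give
$$I(M;\mathcal F_n\mid Z_r)\le C,\qquad J_n\le(d+o(1))s_n.\tag{10}$$

**Step 2: the information density is nearly determined by the data.** Let $K_n=\mathbb E[i_n(M)\mid\mathcal F_n]$. We claim that
$$\mathbb E|i_n(M)-K_n|=o(s_n).\tag{11}$$

Fix $\eta>0$, and call round $t$ *weak* if $I_{w_t}(U_t)\le\eta$. Such tasks have $f_t\le e^{\eta\beta_n}$. Apply (9) with $r=e^{-\eta\beta_n}/n$. The expected sum of scores over weak rounds is at most
$$\log\mathcal N(r)+C\le(d\eta+o(1))\beta_n.$$
By Lemma A.2, the weak rounds contribute at most this amount plus two to $i_n(M)$ in $L^1$.

The expected number of other rounds is at most $J_n/\eta$. The distinct probability vectors $P_0,P_1$ are linearly independent. There is thus a function $\varphi$ with $\mathbb E_{P_v}\varphi=-H(P_v)$ for $v=0,1$. On these rounds write
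$$\iota_t=\big[\log p_M(Y_t\mid U_t)-\varphi(Y_t)\big]+\big[\varphi(Y_t)-\log\bar p_{w_t}(Y_t\mid U_t)\big].$$
The first bracket is almost surely bounded by a channel constant and is centered given $(M,\mathcal F_{t-1},U_t)$. Its sum over these rounds has $L^2$ norm $O(\sqrt{J_n/\eta})=o(s_n)$. The second bracket is observable.

Consequently, $i_n(M)$ is within $(d\eta+o(1))\beta_n$ in $L^1$ of an $\mathcal F_n$-measurable variable. It is then within twice that distance of $K_n$. Since $\eta$ is arbitrary, (11) follows.

**Step 3: a small heavy ball forms.** Fix $0<\epsilon<1/6$, and put $r=e^{-(1-\epsilon)s_n}$. We have $I_w(x,b)=\psi(w\{m(x)\ge b\})$, where $\psi(q)$ is the channel's mutual information at input bias $q$. Choose $[q_*-\gamma,q_*+\gamma]\subset(0,1)$, with $\gamma>0$, on which $\psi\ge(1-\epsilon/4)C$. Choose $\delta>0$ with $A\delta^\zeta<\gamma^2$.

Suppose every ball of radius $r$ has $w$-mass below $\gamma^2$. For each $x$, define
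$$b_-=\sup\{b:w\{m(x)\ge b\}>q_*+\gamma\},\qquad b_+=\inf\{b:w\{m(x)\ge b\}<q_*-\gamma\}.$$
Then $w\{b_-\le m(x)\le b_+\}\ge2\gamma$. Every $b\in(b_-,b_+)$ has score at least $(1-\epsilon/4)C$.

For independent $m,m'\sim w$ and $x\sim\rho_X$, Assumption 4.7(b) gives
$$4\gamma^2\rho_X\{b_+-b_-\le\delta r\}\le\mathbb P\big(|m(x)-m'(x)|\le\delta r\big)\le\gamma^2+A\delta^\zeta<2\gamma^2.$$
Thus $\rho\{I_w\ge(1-\epsilon/4)C\}\ge\delta r/2$. If this holds for $w=w_t$ with $(1-\epsilon/4)n\le t\le n$, then (4) yields
$$g_t\ge(1-\epsilon/4)C-\frac{\log(2/(\delta r))}{(1-\epsilon/4)\beta_n}\ge\frac{\epsilon C}2-o(1).$$

By (10), $J_n=o(n)$. Some deterministic $t=t(n)$ in this range therefore has $\mathbb Eg_t\to0$. With probability tending to one, $w_t$ gives mass at least $\gamma^2$ to a ball $S$ of radius $r$.

**Step 4: the matching lower bound on information.** Put $\lambda=(1-2\epsilon)ds_n$. For that ball and large $n$,
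$$w_t\big(S\cap\{i_{t-1}\le\lambda\}\big)\le e^\lambda w_1(S)\le\gamma^2/2.$$
Whenever the ball exists, it follows that $w_t\{i_{t-1}>\lambda\}\ge\gamma^2/2$, and so
$$\mathbb E\big[|i_{t-1}(M)-K_{t-1}|\ \big|\ \mathcal F_{t-1}\big]\ge\tfrac12\gamma^2(\lambda-K_{t-1})_+.$$
By (11), $K_{t-1}\ge\lambda-o_{\mathbb P}(s_n)$. A second use of (11) gives the same bound for $i_{t-1}(M)$. Lemma A.2, applied to rounds $t,\dots,n$, then gives it for $i_n(M)$.

Since $\epsilon$ is arbitrary and $\mathbb E\,i_n(M)_-\le1$, we obtain $\mathbb E(ds_n-i_n(M))_+=o(s_n)$. Together with $\mathbb E\,i_n(M)=J_n$ and (10), this proves
$$i_n(M)/s_n\to d\ \text{ in }L^1,\qquad J_n\sim ds_n.\tag{12}$$
For $r=e^{-s_n}$, it follows that
$$H(Z_r\mid\mathcal F_n)=H(Z_r)-J_n+I(M;\mathcal F_n\mid Z_r)=o(s_n).\tag{13}$$

**Step 5: one neighborhood takes almost all the mass.** Again fix $0<\epsilon<1/6$. Choose $n'<n$ with $s_{n'}\sim(1-\epsilon)s_n$, and put
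$$r=e^{-s_{n'}},\qquad R=re^{2\epsilon s_n/\zeta}.$$
Let $\tau$ be the first $t>n'$ at which $w_t$ gives mass at least $1-4\epsilon$ to a ball of radius $R$. We show that $\mathbb P(\tau\le n)\to1$.

Let $e_t(u)$ be the $w_t\otimes w_t$-mass of pairs at distance greater than $R$ whose cells are both cut by $u$. Cutting both cells forces $|m(x)-m'(x)|\le2r$. Therefore
$$\int e_t\,d\rho\le Ar(2r/R)^\zeta.$$
For $n'<t<\tau$, separating near pairs from distant pairs gives $c_t^2\le(1-4\epsilon)c_t+e_t$. We bound $I_t''$ over these rounds, up to round $n$, in three cases.

1. Suppose $I_{w_t}(u)\le(1-2\epsilon)C$. By (4) and (9), such tasks contribute at most $Cnr\,e^{(1-2\epsilon)C\beta_n}=o(1)$ in total expectation.
2. Suppose $I_{w_t}(u)>(1-2\epsilon)C$ and $c_t(u)\le1-3\epsilon$. Then $I_t'(u)\ge\epsilon C$, so $I_t''(u)\le I_t'(u)/\epsilon$.
3. Suppose $c_t(u)>1-3\epsilon$. Then $e_t(u)\ge\epsilon/2$, so $I_t''(u)\le2Ce_t(u)/\epsilon$. Such tasks contribute $O\big(e^{s_n}r(r/R)^\zeta\big)=o(1)$ in total expectation.

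Combining these cases with (9), and with (13) at time $n'$, gives
$$\mathbb E\sum_{n'<t\le n,\ t<\tau}g_t\le(1+1/\epsilon)H(Z_r\mid\mathcal F_{n'})+o(1)=o(s_n).$$
By Lemma A.2, the corresponding sum of $\iota_t$ is $o_{\mathbb P}(s_n)$. On $\{\tau>n\}$, this sum equals $i_n(M)-i_{n'}(M)$. By (12), that difference is $(\epsilon d+o_{\mathbb P}(1))s_n$. Hence $\mathbb P(\tau>n)\to0$.

The ball found at time $\tau$ contains $M$ with conditional probability at least $1-4\epsilon$. The pair $(\widehat M_n,\mathcal F_n)$ has the same law as $(M,\mathcal F_n)$. Thus
$$\mathbb P\big(\|\widehat M_n-M\|>2R\big)\le8\epsilon+o(1).$$
Since $\log(1/R)=(1-\epsilon-2\epsilon/\zeta+o(1))s_n$, letting $\epsilon\downarrow0$ proves the upper bound on error in (3).

For the reverse bound, put $r=e^{-(1+2\epsilon)s_n}$. Changing measure from the posterior to the prior gives
$$\mathbb P\big(\|\widehat M_n-M\|\le r\big)\le\mathbb P\big(i_n(M)>(1+\epsilon)ds_n\big)+e^{(1+\epsilon)ds_n}r^{d-o(1)}\to0.$$

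**Step 6: KL cost.** By (12), $J_t\sim dC\beta_t$. Summation by parts, with $\beta_{t+1}/\beta_t\to1$ and $\beta_t\to\infty$, gives
$$\mathbb E\sum_{t\le n}\beta_tg_t=\beta_nJ_n-\sum_{t<n}(\beta_{t+1}-\beta_t)J_t\sim\tfrac12dC\beta_n^2.$$
By (4), the left side equals $B_n+\mathbb E\sum_{t\le n}\log\Lambda_t$, and both terms are nonnegative. Step 5 and Theorem 4.8 give $B_n\ge(1-o(1))dC\beta_n^2/2$. This proves the remaining two assertions. □

### A.7 Proof of Theorem 4.11

*Proof.* **Lower bound.** Given the past and $x$, the threshold law has no atoms, and each dyadic interval of length $2^{-j}$ has probability at most $p^j$. An interval of length $r\le1$ therefore has probability at most $4r^\theta$. The first line of (7), with $r=n^{-1/\theta}$, gives
$$J_n\le(d/\theta+o(1))\log n.$$
Now apply (8).

**Upper bound.** Fix $0<\epsilon<1$. Form a net with one point from each cell at resolution $r_0=n^{-2/\theta}$. It has $n^{O(1)}$ points. Let $m_0$ represent the cell of $M$. Except with probability $4nr_0^\theta=4/n$, no task cuts this cell.

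Use $k=\lfloor(1-\epsilon)\theta^{-1}\log_2n\rfloor$ stages of $\lfloor n/k\rfloor$ rounds. Stage $j$ starts with a net point $\widehat m_j$. We maintain $\|\widehat m_j-m_0\|\le2^{-j}$, which is automatic for $j=0$.

In each round of stage $j$, draw $x\sim\rho_X$. At most three dyadic intervals of length $2^{-j}$ cover the thresholds within $2^{-j}$ of $\widehat m_j(x)$. Choose one uniformly. Emit each of its $j$ digits correctly with probability $p$, and make all later digits fair. This mixture respects the cap. Its density on the window is at least $(2p)^j/3$.

Choose a function $\chi$ with $\mathbb E_{P_v}\chi=2v-1$ for $v=0,1$. Among net points within $2^{-j}$ of $\widehat m_j$, let $\widehat m_{j+1}$ maximize the stage score
$$S(m)=\sum_t\chi(Y_t)\,\mathbf 1\{m(x_t)\ge b_t\}.$$

Condition on $M$ and the earlier stages, and suppose the invariant holds. Consider a candidate with $\|m-m_0\|>2^{-j-1}$. Assumption 4.7(b) gives $\int|m-m_0|\,d\rho_X\ge c\|m-m_0\|$ for a constant $c>0$. The probability $\Delta$ that one task separates $m$ from $M$ thus satisfies
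$$\Delta\ge cp^j/6-4/n^2=\Omega(n^{\epsilon-1}).$$
The summands of $S(M)-S(m)$ are independent and bounded, with mean $\Delta$ and variance $O(\Delta)$. Bernstein's inequality gives
$$\mathbb P\big(S(m)\ge S(M)\big)\le\exp\big(-\Omega(n^\epsilon/\log n)\big).$$

When no task cuts the true cell, $S(m_0)=S(M)$. A union bound over candidates and stages therefore preserves the invariant with probability $1-o(1)$. The final error is at most $2^{-k}+r_0=O(n^{-(1-\epsilon)/\theta})$. Let $\epsilon$ decrease slowly to zero. □
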